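# Sequential Mode Estimation with a Noisy Pairwise Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify the mode of an unknown discrete distribution, with error probability $\delta$, by asking an oracle whether two i.i.d. samples are equal. The answer for each pair is permanently wrong with probability $p_e$. Shah, Choudhury, Karamchandani and Gopalan left tight bounds for this problem open. We determine the coefficient of $\log(1/\delta)$ in its optimal query complexity, up to absolute constant factors, for every distribution with a unique mode and every $p_e\in(0,1/2)$. The coefficient has two terms. One depends on the gaps between the masses. The other depends on the tail of the distribution and is the cost of ruling out a heavy value that has not been discovered. Because of it, even a fixed noise level can raise the query complexity by an unbounded factor.

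## 1 Introduction

Finding the largest cluster of a population through same-cluster queries amounts to finding the mode of a distribution whose samples can only be compared. When people answer the queries, some answers are wrong, and asking again does not correct them. Shah et al. (2020) gave bounds for mode estimation with a noiseless pairwise oracle and closed by asking for tight bounds under noise. This paper answers that question.

Let $X$ have masses $p_1>p_2\ge p_3\ge\cdots$ on the values $1,2,3,\dots$, with finite or infinite support. Put $\Delta_i=p_1-p_i$ for $i\ge2$ and $\Delta_1=\Delta_2$. Define

$$
H=\sum_i\frac{p_i}{\Delta_i^2},\qquad
G=\min_{j\ge0}\left\{\frac{\mathbb E\min(X,j)}{p_1}+\Big(1+\frac{\log(1/p_1)}{\log(1/p_e)}\Big)\frac{\mathbb P(X>j)^2}{p_1^2}\right\}.
$$

We show that for small $\delta$ the optimal expected number of queries is

$$
\Theta\left(\frac{H+G}{(1-2p_e)^2}\,\log\frac1\delta\right),\tag{1}
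$$

with absolute constants. Our contributions are as follows.

(a) We give one algorithm that attains (1) on every distribution, up to an explicit additive term independent of $\delta$ (Theorems 1 and 2). It needs no information about the distribution or its support.

(b) We prove the matching lower bound for every distribution, every adaptive algorithm and every $\delta$ below an absolute constant (Theorem 3).

(c) It follows that noise changes which instances are hard. Fix $p_e$ and let $p_1$ be small. If the other masses are all about $p_1/2$, then $H$ and $G$ have order $p_1^{-2}$. If they are all about $p_1^2$, the gaps are larger and $H$ has the same order, but $G$ has order $p_1^{-2}\log(1/p_1)$.

The two terms in $G$ describe a strategy. First remove the samples that take one of the $j$ most likely values, at a cost given by a truncated form of the guessing entropy of Massey (1994). Then search the remaining samples for a hidden cluster.

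### 1.1 Related Work

For noiseless pairwise queries, Shah et al. (2020) prove a lower bound of order $p_1\Delta_2^{-2}\log(1/\delta)$. They obtain a sum of the form $H$ only in a relaxed bandit model. Jain et al. (2022) give an asymptotically optimal rule when sample values are observed directly. For noisy pairwise queries, Choudhury, Shah and Karamchandani (2019) study the largest clusters of a finite set, and Sarmasarkar, Reddy and Karamchandani (2020) give a heavy hitter estimator. The latter builds bins and then estimates their masses, as ours does. We know of no earlier matching instance-wise bounds for the noisy mode problem.

The noise model is that of Mazumdar and Saha (2017), whose goal is to recover the whole clustering. Their bounds were improved by Peng and Zhang (2021) and Xia and Huang (2022). Rácz and Schiffer (2020) and Huleihel, Mazumdar and Pal (2021) study how many adaptive queries are needed to detect a planted clique or dense subgraph. We need a different quantity, the best error exponent per query for excluding such a subgraph.

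Several tools are borrowed. The algorithm uses successive elimination (Even-Dar, Mannor and Mansour 2006) and randomized truncation (Rhee and Glynn 2015). The lower bound starts from the usual change of measure (Kaufmann, Cappé and Garivier 2016). Lemma 4 refines the single-sample argument of Mazumdar and Saha. Lemma 5 uses a pseudolikelihood statistic in the manner of Chatterjee (2007). Lemma 6 adapts the capped martingale weights and entropy bound that Johansson (1996) introduced for colouring triangle-free graphs; see also Martinsson and Steiner (2025).

## 2 Problem formulation

The samples $X_1,X_2,\dots$ are i.i.d. from an unknown distribution $\mathcal P$ on a countable set. A query is a pair of distinct indices $u,v$. The answer $Y_{uv}$ is $+1$ if $X_u=X_v$ and $-1$ otherwise, except that it is flipped with a known probability $p_e\in(0,1/2)$. Flips are independent across pairs, and a repeated query returns the same answer. This is the noisy version of the model QM2 of Shah et al.

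Values are never revealed, so an estimator outputs a *bin*, that is, a finite nonempty set of indices. A bin *represents* $x$ if at least two thirds of its samples have value $x$. An adaptive, possibly randomized algorithm is a *$\delta$-true mode estimator* if, for every $\mathcal P$, the probability that it outputs a bin not representing a mode is at most $\delta$. Its number of queries is $Q$. Section 4.1 treats estimators that must output a single index.

Logarithms are natural, and $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve only absolute constants. We write

$$
p=p_1,\quad \ell=\log\frac1\delta,\quad \gamma=1-2p_e,\quad \beta=\log\frac{1-p_e}{p_e},\quad \kappa=\beta\gamma,\quad \Lambda(x)=1+\frac{\log(1/x)}{\log(1/p_e)}.
$$

The likelihood ratio of an answer $Y$, for equal against unequal values, is $e^{\beta Y}$. Also $2\gamma^2\le\kappa\asymp\gamma^2\log(1/p_e)$ and $H\ge p^{-2}$.

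Let $\Lambda=\Lambda(p)$ and $g(j)=\mathbb E\min(X,j)$ for real $j\ge0$. Since $g(j)/j$ is nonincreasing and $g(1)=1$, there is a unique $J\ge1$ with

$$J^2=\Lambda g(J)/p.\tag{2}$$

**Lemma 1.** *We have $G/2\le g(J)/p\le2G$ and $g(J)\ge1/(4p)$. In particular, $G\gtrsim p^{-2}$.*

*Proof.* Taking $j=J$ and using $\mathbb P(X>J)\le g(J)/J$ gives $G\le2g(J)/p$. For any $j$, with $r=\mathbb P(X>j)$, equation (2) gives
$$g(J)\le g(j)+Jr\le g(j)+g(J)/2+\Lambda r^2/(2p).$$
Hence $g(J)/p\le2G$. Finally, $\mathbb P(X>y)\ge1-py$ gives $g(J)\ge\frac12\min(J,1/p)$. With (2), this forces $J\ge1/(2p)$ and so $g(J)\ge1/(4p)$. ∎

## 3 Mode estimation with noisy QM2

### 3.1 Algorithm

The absolute constants $C_0,\dots,C_4,s_0$ are chosen sufficiently large, in this order. The algorithm runs phases $s=s_0,s_0+1,\dots$, each on fresh samples, until one produces an output. Phase $s$ uses the parameters

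$$
a=(\gamma^2\ell)^{1/8}+\log(2^s/\gamma),\qquad \ell_s=\gamma^{-2}a^8,\qquad q=2^{-s/2}/s,
$$
$$
m_0=\lceil\gamma^{-2}a^2\rceil,\qquad M=\lceil3\gamma^{-2}a^4\rceil,\qquad h_1=\lceil\log_2s\rceil,
$$

and three subroutines.

**Scans.** A *$\rho$-scan* of a set of samples queries each of its pairs independently with probability $\rho$. An $m$-subset is *cohesive* if, for every split into parts $S_1,S_2$ of size at least $m/3$, the answers across the split sum to at least $\gamma\rho|S_1||S_2|/2$.

**Votes and tests.** To compare a fresh sample with a bin, query it against the bin's members in uniformly random order, never reusing a member. A *level-$h$ vote* is the majority of the next $\lceil C_02^h\gamma^{-2}\rceil$ answers. A *test* takes votes at levels $0,\dots,h_1$. It rejects at the first negative vote and accepts if there is none.

**Mass estimates.** Given $h_0\le h_1$, take votes $W_0,W_1,\dots\in\{0,1\}$ for one fresh sample and one bin, where $1$ means positive. After level $h<h_1$, continue with probability $1$ if $h<h_0$ and $W_h=1$, and with probability $1/4$ otherwise. Let $I_h$ indicate that level $h$ is reached. Let $\pi_h$ be the product of the continuation probabilities before level $h$. Return

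$$
\zeta=\frac{I_{h_0}W_{h_0}}{\pi_{h_0}}+\sum_{h_0<h\le h_1}\frac{I_h(W_h-W_{h-1})}{\pi_h}.
$$

**Algorithm 1 (phase $s$).** Abort the phase if it would exceed $C_4\gamma^{-2}2^s\ell_s$ queries.

1. *Build bins.*
   - Take fresh sets $V$ and $U$ of sizes $\lceil2m_0/q\rceil$ and $\lceil5M/q\rceil$. Run a $1$-scan of $V$ and query all pairs in $V\times U$.
   - While the undeleted part of $V$ contains a cohesive $m_0$-set, take the lexicographically first one. Record the set $U'$ of samples in $U$ with a positive majority against it. Delete from $V$ all samples with a positive majority against $U'$. Abort if nothing is deleted.
   - Sort the recorded sets $U_1,\dots,U_k$ by decreasing size. Abort unless $1\le k\le4/q$ and the sets are disjoint, each of size at least $M$.
   - Let $A_i$ consist of the first $M$ indices of $U_i$. Run a $1$-scan of each $A_i$, and abort unless all are cohesive.
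   - Put $\hat p=|U_1|/|U|$.

2. *Filter and scan.*
   - Let $\hat J$ be the least power of two that is at least $\sqrt{2^s\Lambda(\hat p)}$. Put $m=\lceil C_1\ell_s\rceil$ and take $n=\lceil4m/\hat p\rceil$ fresh samples.
   - For each sample and $t=0,\dots,\log_2\hat J$, test it against $A_1,\dots,A_{\min(2^t,k)}$ in order. At the first acceptance, stop and say that this bin *captures* the sample. A sample that is never captured *survives*.
   - Run a $\rho$-scan of the survivors with $\rho=C_2\Lambda(\hat p)/(\gamma^2m)$. Abort if they contain a cohesive $m$-set.
   - Call the bins that captured at least $m$ samples *contenders*. Abort if there are none.

3. *Eliminate.* Let $h_0$ be the least $h\ge0$ with $2^h\ge\log_2(2/\hat p)$. For $\epsilon=\hat p/8,\hat p/16,\dots$, aborting once $\epsilon<4^{-s}$:
   - Estimate each contender's mass by the median of $\lceil8\ell_s\rceil$ averages, each of $\lceil C_3\hat p/\epsilon^2\rceil$ independent copies of $\zeta$.
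   - Abort if the largest estimate lies outside $[3\hat p/4,2\hat p]$.
   - Discard contenders whose estimate is more than $2\epsilon$ below the largest. If only one remains, output it.

After Step 1 we always have $\hat p\ge q/6$. Hence $\Lambda(\hat p)\le s$, $h_0\le h_1$ and $\rho\le1$. In Steps 2 and 3, each sample is queried against $O(s^2\gamma^{-2})$ members of any bin, which is fewer than $M/10$.

### 3.2 Analysis

**Lemma 2.** *Fix the values of $n$ samples and run a $\rho$-scan.*

*(a) A fixed $m$-set with a single value fails to be cohesive with probability at most $2^me^{-c\gamma^2\rho m^2}$.*

*(b) Except with probability $(2en/m)^me^{-\kappa\rho m^2/9}$, every cohesive $m$-set represents some value.*

*Proof.* Each split has at least $2m^2/9$ crossing pairs. In (a), each pair contributes an independent term in $[-1,1]$ with mean $\gamma\rho$ and variance at most $\rho$. Apply Bernstein's inequality and a union bound over splits.

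For (b), a set that represents no value has an admissible split with no value on both sides. Indeed, if some value occurs at least $m/3$ times, its samples form one side. Otherwise, add whole values to one side until its size reaches $m/3$. The sum $S$ of answers across this split satisfies $\mathbb Ee^{\beta S}=1$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 3.** *Suppose a bin of size $M$ represents $x$. Given the value of the fresh sample and the past, a level-$h$ vote misreports whether that value is $x$ with probability at most $\varepsilon_h=64^{-2^h}$. Moreover:*

*(a) A test accepts a sample of value $x$ with probability at least $0.98$, using $O(s\gamma^{-2})$ queries. It accepts any other sample with probability at most $64^{-s}$, using $O(\gamma^{-2})$ queries in expectation.*

*(b) We have $|\mathbb E\zeta-p_x|\le64^{-s}$ and $\mathbb E\zeta^2\lesssim p_x+\hat p$. The expected cost of $\zeta$ is $O(\gamma^{-2}(1+p_x\log(2/\hat p)))$.*

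*Proof.* More than $60\%$ of the unused members always have value $x$. Each answer therefore points the right way with conditional probability at least $1/2+\gamma/10$, and Azuma's inequality gives the bound on votes. Part (a) follows because $\sum_h\varepsilon_h<0.02$ and $\sum_h2^h\varepsilon_h=O(1)$.

For (b), imagine that all votes are taken. Given the votes, $I_h$ has mean $\pi_h$, so $\mathbb E\zeta=\mathbb EW_{h_1}$. The first term of $\zeta$ has second moment at most
$$p_x\prod_h(1+3\varepsilon_h)+4^{h_0}\varepsilon_{h_0}\lesssim p_x+\hat p.$$
The term at level $h>h_0$ has second moment at most $2\cdot4^h\varepsilon_{h-1}$. The square roots of these bounds sum to $O(\hat p)$.

A sample of value other than $x$ reaches level $h$ with probability at most $(1/4+1/64)^h$, so its expected cost is $O(\gamma^{-2})$. A sample of value $x$ has expected cost $O(2^{h_0}\gamma^{-2})$. ∎

**Theorem 1.** *Algorithm 1 is a $\delta$-true mode estimator.*

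*Proof.* Let $1$ be a mode and fix a phase. We may ignore the query limit, since aborting causes no error.

Apply Lemma 2(b) to all pairs in $U$, whether or not they are queried. Since $\kappa M^2/9\ge2\ell_s$, with probability at least $1-e^{-\ell_s}$ every bin that passes Step 1 represents some value. Condition on such bins.

Suppose $p\ge\hat p/2$. If some $A_i$ with $i\le\hat J$ represents $1$, then the first such bin captures a sample of value $1$ with probability at least $0.9$, by Lemma 3(a). If there is no such bin, that sample survives with probability at least $0.9$. Now $0.9np\ge1.8m$. By Chernoff's bound and Lemma 2(a), except with probability $2e^{-\ell_s}$, either a contender represents $1$ or the scan aborts the phase.

By Lemma 3(b) and the inequalities of Chebyshev and Hoeffding, each estimate in Step 3 has error at most $\frac\epsilon2\sqrt{1+p_x/\hat p}$, except with probability $e^{-\ell_s}$. Suppose all estimates are this accurate. In a round that does not abort, no estimate exceeds $2\hat p$, so every contender has $p_x\le3\hat p$. All errors are then at most $\epsilon$, and $p\ge3\hat p/4-\epsilon>\hat p/2$. Thus a contender represents $1$, and it is never discarded.

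The phase errs with probability at most $e^{O(s)-\ell_s}$. This is at most $\delta2^{-s}$ because $\ell_s\ge\ell+a^7$. Sum over $s$. ∎

### 3.3 Query Complexity Upper bound

**Theorem 2.** *For every $\mathcal P$ with a unique mode, every $p_e\in(0,1/2)$ and every $\delta\in(0,1)$, Algorithm 1 satisfies*

$$
\mathbb EQ\lesssim\frac{H+G}{\gamma^2}\left(\log\frac1\delta+\frac1{\gamma^2}\log^8\frac{2(H+G)}\gamma\right).
$$

*Proof.* It suffices to show that a phase with $2^s\ge C(H+G)$ produces an output with probability at least $0.9$. The query limits grow by a factor of at most $4$ per phase, so the theorem then follows from a geometric sum.

Fix such a phase, and note that $q\le2^{-s/2}\le p/\sqrt C$. Below, "with high probability" means that the failure probability tends to $0$ uniformly as $s_0$ grows.

*Step 1.* This step makes $O(|V||U|+M^2/q)=O(\gamma^{-2}2^s\ell_s)$ queries.

With high probability, the frequency of every value $x$ in both $V$ and $U$ is within $\max(p_x,q)/100$ of $p_x$. To see this, merge the values lighter than $q/1000$ into $O(1/q)$ groups of mass at most $q/500$, and apply Chernoff's bound. By Lemma 2, with high probability every cohesive $m_0$-set in $V$ represents a value, and every $x$ with $p_x\ge q$ has a cohesive $m_0$-set consisting only of its own samples.

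Consider an ideal run of the loop. When it selects a set representing $x$, it records exactly the samples of value $x$ in $U$ and deletes exactly those in $V$. Each such $x$ has $p_x\ge q/4$ and at least $M$ samples in $U$. The ideal run does not depend on the noise in $V\times U$. It involves $e^{O(a)}$ majorities, each wrong with probability at most $e^{-ca^2}$. So with high probability the actual run equals the ideal one, and all the $A_i$ are cohesive by Lemma 2(a).

Condition on these events. The bins then list distinct values, including all values of mass at least $q$. A value listed before $x$ has mass at least $p_x/2$. Also $|\hat p-p|\le p/100$.

*Step 2.* Let $k_x$ be the position of $x$ in the list, with $k_x=\infty$ if $x$ is absent. We claim that, for integers $j\ge0$,
$$\mathbb P(k_X>j)\le2\,\mathbb P(X>j)+jq.$$
If the list has at least $j$ entries, match each value in $\{1,\dots,j\}$ that is missing from the first $j$ positions with a value larger than $j$ that appears there. The missing value has mass below $q$ or at most twice that of its match. If the list is shorter, all missing values have mass below $q$. This proves the claim.

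Lemma 1 and (2) give $\hat J\ge J$. Summing the claim over $j<\hat J$ and using $\Lambda\lesssim s$, we obtain

$$
\sigma:=\frac{\mathbb E\min(k_X,\hat J)}{\hat J}\le\frac{2g(J)}J+\hat Jq\lesssim p\sqrt{2^s/\Lambda}.\tag{3}
$$

A sample of value $x$ is tested against its own bin in each round $t$ with $2^t\ge k_x$ that it completes. So it is still uncaptured after round $t$ with probability at most $\min\{1,(k_x/2^t)^2\}$. In expectation it undergoes $O(\min(k_x,\hat J))$ tests, of which $O(1)$ are against its own bin. It survives with probability at most $\min(1,k_x/\hat J)$. By (3), the expected costs of the filter and the scan are, respectively,

$$
O\big(n\gamma^{-2}(\sigma\hat J+s)\big)\quad\text{and}\quad O(\rho n^2\sigma^2).
$$

Both are $O(\gamma^{-2}2^s\ell_s)$.

A listed value has $k_xp_x\le2$. Hence each value has at most $n\max(2/\hat J,q)\le m/100$ survivors in expectation. By Chernoff's bound, the probability that some value has $2m/3$ survivors is at most $(100n/m)2^{-m}$. Moreover,
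$$\kappa\rho m\gtrsim C_2\Lambda(\hat p)\log(1/p_e)\ge C_2\log(2/\hat p).$$
So by Lemma 2(b), with high probability the scan does not abort. As in Theorem 1, the bin of the mode is then a contender with high probability.

*Step 3.* There are at most $n/m\lesssim1/p$ contenders, and each copy of $\zeta$ costs $O(\gamma^{-2})$ in expectation. With high probability all estimates are accurate. In that case no round aborts, since $\Delta_2\ge1/H\ge2^{-s}$, and the contender for $x$ is not sampled after the first round with $\epsilon<\Delta_x/4$. The expected cost, counted until an estimate first fails, is therefore at most a constant times

$$
\gamma^{-2}\ell_s\sum_{\text{contenders }x}\frac p{\Delta_x^2}\lesssim\gamma^{-2}\ell_s(H+p^{-2}).
$$

Here we treated the cases $p_x\ge p/2$ and $p_x<p/2$ separately. By Markov's inequality, for large $C_4$ the phase produces an output within its limit with probability at least $0.9$. ∎

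### 3.4 Query Complexity Lower bound

**Theorem 3.** *There is an absolute $\delta_0>0$ such that the following holds for every $\delta\le\delta_0$ and $p_e\in(0,1/2)$. On every $\mathcal P$ with a unique mode, every $\delta$-true mode estimator satisfies*

$$\mathbb EQ\gtrsim\frac{H+G}{\gamma^2}\log\frac1\delta.$$

We use three lemmas, proved in the appendices. Each concerns an arbitrary adaptive procedure on finitely many indices that never repeats a query. Put $D=\lfloor\gamma^{-2}\rfloor$. If $D\ge2$, then $\beta<2$, $\beta\lesssim\gamma$ and $\kappa\lesssim\gamma^2$. Let $n_{v,j}$ be the number of queries between $v$ and samples of value $j$, and put $w_v=n_{v,X_v}$.

The first lemma says that it is expensive to find samples with the same value as a given one.

**Lemma 4.** *Under $\mathcal P$:*

*(a) $\mathbb E\sum_vX_v\min(w_v,D)\lesssim\mathbb EQ$.*

*(b) Put $N_{ij}=\mathbb E\sum_{v:X_v\in\{i,j\}}\min(n_{v,i}+n_{v,j},D)$. For any family of disjoint pairs of values of mass at least $p/2$, we have $\sum_{\{i,j\}}N_{ij}\lesssim p\,\mathbb EQ$.*

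The second bounds the information that queries carry about the proportions of two values.

**Lemma 5.** *Let the samples be i.i.d. signs with mean $\theta$. A procedure makes $Q'$ noisy queries and also observes exactly the signs in an adaptively chosen set $B$. Assume that $D\ge2$ or that $Q'$ is always $0$. For $\theta_0,\theta_1\in[-\frac12,\frac12]$, the laws of its transcript satisfy*

$$\mathrm{KL}(\mathbb P_{\theta_0}\|\mathbb P_{\theta_1})\lesssim(\theta_1-\theta_0)^2\,\mathbb E_{\theta_0}[\gamma^2Q'+|B|].$$

The third bounds the rate at which evidence against a hidden value can accumulate. Its main feature is the factor $\Lambda(\eta)$ in the denominator.

**Lemma 6.** *Let $\eta$ be below a small absolute constant. Fix the sample values and numbers $0<\eta_v\le\eta$. Let $K$ contain each index $v$ independently with probability $1-e^{-\eta_v}$. Let $L(K)$ be the likelihood ratio of the transcript when the samples in $K$ are given one common new value, relative to the original values. For a set $B$ determined by the transcript, put $Z=\mathbb E_K[L(K)\mathbf 1\{K\cap B=\emptyset\}]$. Then, under the original values,*

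$$
-\mathbb E\log Z\lesssim\frac{\gamma^2\eta^2}{\Lambda(\eta)}\mathbb EQ+\mathbb E\sum_v\eta_v\big(\gamma^2\min(w_v,D)+\mathbf 1\{v\in B\}\big).
$$

*Proof of Theorem 3.* Assume $\mathbb EQ<\infty$. Cut the estimator off after $N=\lceil4\mathbb EQ\rceil$ queries; it has stopped by then with probability at least $3/4$. If it has stopped, draw $R=\lceil18\ell\rceil$ *audit* indices uniformly with replacement from its output. Since the samples are i.i.d., we may number indices in order of first use, so only the first $2N+R$ matter.

Let $E$ be the event that the estimator stops and a strict majority of the audit has value $1$. By Hoeffding's inequality, $\mathbb P(E)\ge3/4-2\delta\ge1/2$. Under any distribution whose unique mode is not $1$, the probability of $E$ is at most $2\delta$. Applying Jensen's inequality on $E$ and on its complement gives, for positive $Z$,

$$
\mathbb EZ\le1,\quad\mathbb E[Z\mathbf 1_E]\le2\delta\quad\Longrightarrow\quad-\mathbb E\log Z\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge\ell/4.\tag{4}
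$$

*The term $G$, for $p$ below a small absolute constant $p_0$.* Put

$$\eta_v=\frac{4p\min(X_v,J)}{g(J)},\qquad\eta=\frac{4pJ}{g(J)}.$$

By (2) and Lemma 1, $\eta^2=16p\Lambda/g(J)\le64p^2\Lambda$. So $\eta\le\sqrt p$ and $\Lambda(\eta)\ge\Lambda/2$.

Giving the samples in $K$ a new value produces i.i.d. samples from a distribution in which that value has mass at least $2p$. It is therefore the unique mode. With $B$ the audit set, the variable $Z$ of Lemma 6 satisfies the hypotheses of (4). Lemmas 6 and 4(a) give

$$\ell\lesssim\frac{\gamma^2p}{g(J)}\mathbb EQ+\eta R.$$

For small $p_0$ the last term is absorbed by the left side. By Lemma 1,

$$\gamma^2\mathbb EQ\gtrsim G\ell.\tag{5}$$

*The term $G$, for $p\ge p_0$.* Now $G\lesssim1$, so we need only $\gamma^2\mathbb EQ\gtrsim\ell$.

Suppose $D\ge2$. Consider distributions with a unique mode whose mass tends to $0$. With probability tending to $1$, the first $2N+R$ samples are distinct and none is the mode. So, when all values are distinct, the estimator stops within $N$ queries with probability at most $2\delta$. The divergence of its transcript under $\mathcal P$ from this law is at most $\kappa\mathbb EQ$. The argument for (4), applied to the stopping event, gives $\kappa\mathbb EQ\ge\ell/4$.

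Suppose $D=1$, so that $\gamma^2>1/2$. Mix $\mathcal P$, with weight $1/3$, with two new values of masses $1/2$ and $1/6$. With probability $9^{-N}$, the first $2N$ samples come from $\mathcal P$. Given this, the estimator stops with probability at least $3/4$. The conditional expected fraction of the new mode in its output is at most $1/2$, so by Markov's inequality it then errs with probability at least $1/4$. Hence $\delta\ge9^{-N}/6$, and $\mathbb EQ\gtrsim\ell$.

Thus (5) holds for all $p$.

*The term $H$.* Group the values of mass at least $0.9p$ into pairs $\{1,2\},\{3,4\},\dots$, leaving at most one unpaired. The gaps are nondecreasing, so

$$H\lesssim p^{-2}+\sum_{\text{pairs }\{i,i+1\}}p/\Delta_i^2.$$

Fix a pair. Move mass $2\Delta_i$ from $i+1$ to $i$ if $i>1$, and from $1$ to $2$ if $i=1$. The resulting distribution has a unique mode other than $1$.

Reveal all sample values with $i$ and $i+1$ merged. This information has the same law under both distributions. What remains unknown is a family of i.i.d. signs. Their two possible means lie in $[-\frac12,\frac12]$ and differ by $O(\Delta_i/p)$. Only queries with both ends in the pair depend on the signs.

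Reveal also the sign of a sample just before its $D$-th such query, and the signs of the audit at the end. A query between two revealed samples can be simulated from their signs. We obtain a procedure as in Lemma 5, with $Q'=0$ if $D=1$ and with
$$\mathbb E[\gamma^2Q'+|B|]\lesssim\gamma^2N_{i,i+1}+R.$$
The event $E$ is determined by the revealed information. So (4) and Lemma 5 give

$$\ell\lesssim(\Delta_i/p)^2(\gamma^2N_{i,i+1}+\ell).$$

Multiply by $p/\Delta_i^2$ and sum over the at most $1/p$ pairs. Lemma 4(b) gives $H\ell\lesssim\gamma^2\mathbb EQ+\ell/p^2$. The last term is $O(\gamma^2\mathbb EQ)$ by (5) and Lemma 1. ∎

## 4 Discussion

### 4.1 Returning a single sample

Theorem 3 covers estimators that output a single index, since a singleton is a bin. For the upper bound, add one step to each phase.

After selecting a bin, test fresh samples against it, using levels up to $h_0$ only, until $\lceil C\gamma^{-2}\ell_s\rceil$ are accepted. On the good event of Theorem 1 we have $p\ge\hat p/2$. Each accepted sample then has the modal value independently with probability at least $0.9$. Query the first against all the others. Output it if the majority is positive, and abort otherwise.

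This adds at most $e^{-\ell_s}$ to the error probability. On the good event of Theorem 2 it adds $O(\gamma^{-4}\ell_s/p)$ expected queries. So Theorem 2 holds with $H+G+1/(\gamma^2p)$ in place of $H+G$. Since $G\gtrsim p^{-2}$, formula (1) also holds for single-index output whenever $\gamma^2\ge p$. For each fixed $p_e$ it holds on all distributions with a unique mode, with constants depending on $p_e$.

### 4.2 Remaining questions

Theorems 2 and 3 match up to absolute constants once $\delta\le\delta_0$ and $\log(1/\delta)\ge\gamma^{-2}\log^8(2(H+G)/\gamma)$. We do not claim that the additive term is optimal for larger $\delta$. We have also not determined the cost of single-index output when $\gamma^2\ll p$. Finally, Algorithm 1 finds cohesive sets by exhaustive search, and we make no claim about its running time.

## References

- Chatterjee, S. 2007. Estimation in spin glasses: a first step. *Annals of Statistics* 35.
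- Choudhury, T.; Shah, D.; and Karamchandani, N. 2019. Top-m clustering with a noisy oracle. *National Conference on Communications*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Huleihel, W.; Mazumdar, A.; and Pal, S. 2021. Random subgraph detection using queries. arXiv:2110.00744.
- Jain, S. A., et al. 2022. PAC mode estimation using PPR martingale confidence sequences. *AISTATS*.
- Johansson, A. 1996. Asymptotic choice number for triangle free graphs. DIMACS technical report.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Martinsson, A., and Steiner, R. 2025. Local Shearer bound. arXiv:2501.00567.
- Massey, J. L. 1994. Guessing and entropy. *ISIT*.
- Mazumdar, A., and Saha, B. 2017. Clustering with noisy queries. *NeurIPS*.
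- Peng, P., and Zhang, J. 2021. Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle. *COLT*.
- Rácz, M. Z., and Schiffer, B. 2020. Finding a planted clique by adaptive probing. arXiv:1903.12050.
- Rhee, C.-H., and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- Sarmasarkar, S.; Reddy, K. S.; and Karamchandani, N. 2020. Query complexity of heavy hitter estimation. arXiv:2005.14425.
- Shah, D.; Choudhury, T.; Karamchandani, N.; and Gopalan, A. 2020. Sequential mode estimation with oracle queries. *AAAI*. arXiv:1911.08197.
- Xia, J., and Huang, Z. 2022. Optimal clustering with noisy queries via multi-armed bandit. *ICML*.

## Appendix A. Proof of Lemma 4

Put $\psi(z)=e^z-1-z$. Then $\psi(z)\ge1/e$ for $|z|\ge1$.

Fix $v$, and let $d_v$ count the queries involving $v$. Let $\mathbb P_j$ be the law given $X_v=j$. Let $\mathbb P_0$ be the law when $X_v$ differs from all other values. We use the filtration generated by the other sample values and the transcript, in which issuing a query and receiving its answer are separate steps. The log likelihood ratio $S_j$ of $\mathbb P_j$ to $\mathbb P_0$ is $\beta$ times the sum of the answers between $v$ and samples of value $j$.

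Say that $j$ is *finished* once $|S_j|\ge1$, or once the $D$-th query between $v$ and value $j$ is issued. Let $\tau_j$ be this time or the end of the run, whichever is earlier. Then $|S_j(\tau_j)|\le3$. So $\mathbb P_j$ and $\mathbb P_0$ agree within a factor $e^3$ on the history up to $\tau_j$.

For every stopping time $\tau$,

$$D\,\mathbb P_0(j\text{ is finished by }\tau)\lesssim\mathbb E_0\,n_{v,j}(\tau\wedge\tau_j).\tag{6}$$

This is immediate when $D=1$, and for finishing by the query count. Finishing by $|S_j|\ge1$ is covered by optional stopping, which gives $\mathbb E_0\psi(S_j(\tau\wedge\tau_j))\le\kappa\,\mathbb E_0n_{v,j}(\tau\wedge\tau_j)$.

Put $y_j=\mathbb E_0n_{v,j}(\tau_j)$. On every path,

$$\min(n_{v,j},D)\le D\,\mathbf 1\{i\text{ or }j\text{ is finished by }\tau_i\}+n_{v,j}(\tau_i\wedge\tau_j).$$

The right side is determined by time $\tau_i$. Changing measure and using (6) gives

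$$\mathbb E_i\min(n_{v,j},D)\lesssim y_i+y_j.\tag{7}$$

Next, separate the pairs $(i,j)$ with $\tau_j\le\tau_i$ from those with $\tau_i<\tau_j$. This gives

$$\sum_{i,j}\min(p_i,p_j)\,n_{v,j}(\tau_j)\le\sum_ip_i\,d_v(\tau_i)+\sum_jp_j\,D\,\#\{i:\tau_i<\tau_j\}.$$

If $\tau_i<\tau_j$, then $i$ is finished by $\tau_j$. So (6) with $\tau=\tau_j$, followed by a change of measure, yields

$$\sum_jy_j\sum_i\min(p_i,p_j)\lesssim\sum_ip_i\,\mathbb E_0d_v(\tau_i)\lesssim\mathbb Ed_v.\tag{8}$$

The inner sum on the left is at least $jp_j$. By (7), the contribution of $v$ to part (a) is $O(\sum_jjp_jy_j)=O(\mathbb Ed_v)$.

The inner sum is also at least $p_j/p$. By (7), the contribution of $v$ to part (b) is $O(p\sum_{j:p_j\ge p/2}y_j)=O(p\,\mathbb Ed_v)$. Finally, $\sum_vd_v=2Q$. ∎

## Appendix B. Proof of Lemma 5

Here and in Appendix C we use the Donsker–Varadhan formula
$$\log\pi(e^\Phi)=\sup_\nu\{\nu(\Phi)-\mathrm{KL}(\nu\|\pi)\}.$$
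Let $\pi$ be a fixed law, and let $\Phi$ be a random function with $\mathbb Ee^{\Phi(\omega)}\le1$ for each fixed $\omega$. By Jensen's inequality, every random law $\nu$ then satisfies

$$\mathbb E\,\nu(\Phi)\le\mathbb E\,\mathrm{KL}(\nu\|\pi).\tag{9}$$

All expectations $\mathbb E$ below are under $\theta_0$. Put $T=\mathbb E[\gamma^2Q'+|B|]$. Let $\Gamma$ be the symmetric matrix with $\Gamma_{uv}=\beta Y_{uv}/2$ on queried pairs and zeros elsewhere. Let $\pi_\theta$ be the law of i.i.d. signs with mean $\theta$. Up to a term independent of $\theta$, the log likelihood of the transcript is

$$F(\theta)=\log\sum_x\pi_\theta(x)\,e^{x^\top\Gamma x/2},$$

where the sum runs over sign vectors that agree with the observations on $B$. The divergence in the lemma equals $\mathbb E[F(\theta_0)-F(\theta_1)]$, and $\mathbb EF'(\theta_0)=0$. By Taylor's formula, it suffices to show that $-\mathbb EF''(\theta)\lesssim T$ for each $|\theta|\le1/2$.

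**A deterministic bound.** Let $\mu$ be the posterior at parameter $\theta$, and write $\langle\cdot\rangle$ for its averages. Differentiation gives

$$(1-\theta^2)^2F''(\theta)=\mathrm{Var}_\mu\Big(\sum_vx_v\Big)-\sum_v\langle(x_v-\theta)^2\rangle.$$

Let $t_v$ be the conditional mean of $x_v$ given the other signs, and put $a_v=1-t_v^2$. On $B$ we have $t_v=x_v$. Off $B$ we have $t_v=\tanh(\operatorname{artanh}\theta+(\Gamma x)_v)$. In both cases
$$\langle(x_v-\theta)^2\rangle=\langle a_v\rangle+\langle(t_v-\theta)^2\rangle.$$

Put $W=\sum_v(x_v-t_v)$. It has mean zero, and its covariance with $\sum_vx_v$ is $\sum_v\langle a_v\rangle$. For $u\ne v$, the slope of $t_v$ as an affine function of the sign $x_u$ is $\Gamma_{uv}a_v+O(\Gamma_{uv}^2)$. Conditioning on all signs except $x_u$ gives
$$\langle(x_u-t_u)(x_v-t_v)\rangle=-\Gamma_{uv}\langle a_ua_v\rangle+O(\Gamma_{uv}^2).$$
Hence
$$\langle W^2\rangle=\sum_v\langle a_v\rangle-\langle a^\top\Gamma a\rangle+O(\gamma^2Q').$$
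Now apply $\mathrm{Var}(S)\ge2\mathrm{Cov}(S,W)-\mathrm{Var}(W)$ with $S=\sum_vx_v$. We obtain

$$-(1-\theta^2)^2F''(\theta)\le\langle\|t-\theta\mathbf 1\|^2\rangle-\langle a^\top\Gamma a\rangle+O(\gamma^2Q').\tag{10}$$

**Taking expectations.** Given the past, each answer has mean in $[-\gamma,\gamma]$. Let $f$ be a fixed function bounded by an absolute constant. By Hoeffding's lemma, (9) applies to
$$\Phi(\omega)=\sum_{u,v}\Gamma_{uv}f(\omega_u,\omega_v)-C\gamma^2Q'.$$
We use this three times.

First, put $U(x)=x^\top\Gamma x/2$, and let $\pi^B$ be $\pi_\theta$ conditioned on the observed signs. Then $\mathrm{KL}(\pi^B\|\pi_\theta)\le|B|\log4$. Among laws consistent with those signs, $\mu$ maximizes $\nu(U)-\mathrm{KL}(\nu\|\pi_\theta)$. Therefore
$$\mathrm{KL}(\mu\|\pi_\theta)\le\mu(U)-\pi^B(U)+|B|\log4.$$
Apply (9) to $2U$ with $\nu=\mu$, and to $-U$ with $\nu=\pi^B$. Rearranging gives $\mathbb E\,\mathrm{KL}(\mu\|\pi_\theta)\lesssim T$.

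Second, put $b_v=(t_v-\theta)\mathbf 1\{v\notin B\}$. Since $\tanh$ is increasing and $1$-Lipschitz, $\|b\|^2\le b^\top\Gamma x$. Draw $x\sim\mu$, and then independent signs $\sigma_v$ with means $b_v/2$. The divergence of this joint law from $\pi_\theta\otimes\pi_0$ is at most $\mathrm{KL}(\mu\|\pi_\theta)+\langle\|b\|^2\rangle/4$. Applying (9) to $2\sigma^\top\Gamma x$ gives
$$\mathbb E\langle\|b\|^2\rangle\le CT+\tfrac14\mathbb E\langle\|b\|^2\rangle.$$
Adding the coordinates in $B$, we get $\mathbb E\langle\|t-\theta\mathbf 1\|^2\rangle\lesssim T$.

Third, draw $x\sim\mu$, and then independent signs $\sigma_v$ with means $a_v/2$. By convexity, the divergence of the law of $\sigma$ from $\pi_{(1-\theta^2)/2}$ is $O(\langle\|t-\theta\mathbf 1\|^2\rangle)$. Since $\Gamma$ has zero diagonal, applying (9) to $-4\sigma^\top\Gamma\sigma$ gives $-\mathbb E\langle a^\top\Gamma a\rangle\lesssim T$.

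Substituting these bounds in (10) proves the lemma. ∎

## Appendix C. Proof of Lemma 6

Put $\lambda=\eta^{-c}$, where $c>0$ is a small absolute constant fixed below. We take $\eta$ small enough in terms of $c$.

Suppose first that $p_e\le1/\lambda$. Then $\Lambda(\eta)\le1+1/c$ and $D=1$. We have $L(K)=1$ whenever $K$ contains no queried pair and no $v$ with $w_v\ge1$. These conditions, and the condition $K\cap B=\emptyset$, are decreasing events. Harris's inequality gives
$$Z\ge(1-\eta^2)^Q\exp\Big(-\sum_{v:\,v\in B\text{ or }w_v\ge1}\eta_v\Big),$$
which proves the lemma in this case.

From now on $p_e>1/\lambda$, so $\kappa/\log(1/\eta)\lesssim\gamma^2/\Lambda(\eta)$. It suffices to prove $-\mathbb E\log Z\lesssim T$, where

$$T=\frac{\kappa\eta^2\,\mathbb EQ}{\log(1/\eta)}+\mathbb E\sum_v\eta_v\big(\gamma^2\min(w_v,D)+\mathbf 1\{v\in B\}\big).$$

Write $\lesssim_*$ for an inequality up to a factor $\lambda^C$, with $C$ independent of $c$. For example, $\gamma^2\eta^2\mathbb EQ\lesssim_*T$. We fix $c$ so that every such factor below is at most $\eta^{-1/2}$.

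The plan is to construct, given the transcript, a random set $K$ that explains the answers well, and to insert its law in the variational formula.

### C.1 Reduction to centred pair interactions

Call a query *internal* if its two samples have the same original value. Let $\rho_v$ be $-\beta$ times the sum of the answers to the first $\min(w_v,D-1)$ internal queries at $v$. Then $e^{\rho_v}$ is the final value of a martingale with mean one. With $\psi$ as in Appendix A,

$$\mathbb E\psi(\rho_v)=-\mathbb E\rho_v=\kappa\,\mathbb E\min(w_v,D-1)\lesssim\gamma^2\,\mathbb E\min(w_v,D).\tag{11}$$

Put $d=\lceil\lambda/(\gamma^2\eta)\rceil$ and
$$B^*=B\cup\{v:\ d_v>d\ \text{ or }\ w_v\ge D\ \text{ or }\ |\rho_v|\ge1\}.$$
At most $2Q/d$ indices have $d_v>d$. Together with (11), this gives

$$\mathbb E\sum_{v\in B^*}\eta_v\lesssim T.\tag{12}$$

Assign a number $\xi_e$ to each query $e$ as it is answered:

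- Set $\xi_e=0$ if an endpoint has already been in $d$ queries, or if $e$ is internal and $D=1$.
- For any other non-internal query, set $1+\xi_e=e^{\beta Y_e}$.
- For any other internal query, set $1+\xi_e=e^{2\beta Y_e}/\mathbb Ee^{2\beta Y_e}$. The denominator is at least $1$.

If $K\cap B^*=\emptyset$, then

$$\log L(K)\ge\sum_{v\in K}\rho_v+\sum_{e\subset K}\log(1+\xi_e).\tag{13}$$

Indeed, a non-internal query contributes $\beta Y_e$ to $\log L(K)$ when both its ends are in $K$. An internal query contributes $-\beta Y_e$ when exactly one end is in $K$. There are no other contributions.

The $\xi_e$ are martingale differences with $|\xi_e|\le\lambda\gamma$; note that $e^\beta-1=\gamma/p_e$. Put $\varphi(x)=x\log x-x+1$ and $h_e=\varphi(1+\xi_e)$. Then $0\le h_e\le\xi_e^2$. The conditional mean of $h_e$ is at most $\kappa$ for a non-internal query and $O(\gamma^2)$ for an internal one. Hence $\mathbb E\sum_eh_e\lesssim\kappa\mathbb EQ$.

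Set $\xi_e=h_e=0$ on unqueried pairs, and let $\Xi$ be the symmetric matrix of the $\xi_e$, with zero diagonal. Inserting a new entry $\xi$ at $\{u,v\}$ changes $\operatorname{tr}\Xi^4$ by a term linear in $\xi$, which has conditional mean zero, plus
$$4\xi^2\big((\Xi^2)_{uu}+(\Xi^2)_{vv}\big)+2\xi^4.$$
Each row has at most $d$ nonzero entries. Therefore

$$\mathbb E\operatorname{tr}\Xi^4\le10(\lambda\gamma)^4d\,\mathbb EQ\lesssim_*\gamma^2\eta^{-1}\mathbb EQ.\tag{14}$$

### C.2 A birth process

Fix the transcript. We grow $K$ over an auxiliary time $t\in[0,1]$, and write $\langle\cdot\rangle$ for averages over this process.

Each index has a weight $z_v$, initially $\eta_v$. It is *capped* once $z_v\ge\lambda\eta_v$. It is *active* while it is unborn, uncapped and outside $B^*$. Put $r_v=z_v$ if $v$ is active and $r_v=0$ otherwise. Index $v$ is born, and joins $K$, at rate $r_v$. With $N_w$ the indicator that $w$ has been born, the weights evolve by

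$$dz_v=r_v(t-)\sum_w\xi_{vw}\,(dN_w-r_w\,dt).$$

Each $z_v$ is a bounded positive martingale, frozen once $v$ is inactive. Also $r_v\le\lambda\eta$.

Let $U_v=1-N_v$. In the *reference process*, each unborn $v$ is born independently at rate $\eta_v$. Its final set has the law of $K$ in the lemma. By the likelihood formula for counting processes, the divergence of our process from the reference process is

$$\mathcal K=\sum_v\int_0^1\langle U_v\,\eta_v\,\varphi(r_v/\eta_v)\rangle\,dt.$$

While $v$ is active,
$$\sum_{w\text{ born}}\log(1+\xi_{vw})=\log\frac{r_v(t)}{\eta_v}+\int_0^t(\Xi r(s))_v\,ds.$$
Charge each pair in $K$ to the endpoint born later. The variational formula and (13) give a lower bound on $\log Z$, in which the terms $r_v\log(r_v/\eta_v)$ cancel against $\mathcal K$. What remains is

$$\log Z\ge\sum_vb_v(1)\rho_v+\sum_v\int_0^1f_v(t)\,dt+\iint_{0\le s\le t\le1}\langle r(t)^\top\Xi r(s)\rangle\,ds\,dt,\tag{15}$$

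where $b_v(t)=\langle N_v(t)\rangle$ and $f_v(t)=\langle r_v(t)-\eta_vU_v(t)\rangle$.

### C.3 Variance and entropy of the weights

The quadratic variation of the weights gives

$$\mathbb E\sum_v\langle(z_v(1)-\eta_v)^2\rangle=\mathbb E\int_0^1\sum_{v,w}\xi_{vw}^2\langle r_v^2r_w\rangle\,dt\lesssim_*\eta T.\tag{16}$$

Similarly, applying the generator to $\eta_v\varphi(z_v/\eta_v)$ gives

$$\mathcal S:=\sum_v\langle\eta_v\varphi(z_v(1)/\eta_v)\rangle=\int_0^1\sum_{v,w}h_{vw}\langle r_vr_w\rangle\,dt.$$

For $v\ne w$, stop the product $z_vz_w$ when either index becomes inactive. The stopped product dominates $r_vr_w$. Computing its drift gives

$$\langle r_v(t)r_w(t)\rangle\le\eta_v\eta_w+\int_0^t\big\langle r_vr_w\,(\Xi\operatorname{diag}(r)\,\Xi)_{vw}\big\rangle\,ds.$$

Hölder's inequality for Schatten norms gives $\|\Xi\operatorname{diag}(r)\Xi\|_F\le\lambda\eta\sqrt{\operatorname{tr}\Xi^4}$. Also $\|h\|_F\le(\lambda\gamma)^2\sqrt{2Q}$. By Cauchy–Schwarz and (14), the drift terms contribute $\lesssim_*\gamma^3\eta^{5/2}\mathbb EQ$ to $\mathbb E\mathcal S$. Hence

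$$\mathbb E\mathcal S\lesssim\kappa\eta^2\mathbb EQ.$$

A capped weight satisfies $\eta_v\varphi(z_v/\eta_v)\ge z_v(\log\lambda-1)$. This is where the logarithm is gained:

$$\mathbb E\sum_v\langle z_v(1)\mathbf 1\{v\text{ capped}\}\rangle\le\frac{\mathbb E\mathcal S}{\log\lambda-1}\lesssim T.\tag{17}$$

Finally, $\varphi(z_v/\eta_v)$ is a submartingale, and it is at least $\varphi(0)=1$ after capping. So $\mathcal K\le\mathcal S+\sum_{v\in B^*}\eta_v$, and $\mathbb E\mathcal K\lesssim_*T$.

### C.4 The three terms of (15)

*The second term.* For $v\in B^*$ we have $f_v=-\eta_v$. For $v\notin B^*$, split the identity $\langle z_v(t)\rangle=\eta_v$ according to whether $v$ is active, capped or born. Since $z_v$ is frozen at birth,
$$\langle(z_v(t)-\eta_v)N_v(t)\rangle=\int_0^t\langle r_v(r_v-\eta_v)\rangle\,ds.$$
Therefore

$$f_v(t)=-\langle z_v(t)\mathbf 1\{v\text{ capped by }t\}\rangle-\int_0^t\langle U_v(r_v-\eta_v)^2\rangle\,ds-\eta_v\int_0^tf_v\,ds.$$

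We have $U_v(r_v-\eta_v)^2\le(z_v-\eta_v)^2$ and $\eta_v\le1/2$. So (12), (16) and (17) give

$$\mathbb E\sum_v\sup_t|f_v(t)|\lesssim T.\tag{18}$$

*The first term.* Put $\bar b_v=1-e^{-\eta_v}$. Since $b_v'=\eta_v(1-b_v)+f_v$, we have $|b_v(1)-\bar b_v|\le\sup_t|f_v(t)|$. On $B^*$ we have $b_v=0$, and off $B^*$ we have $|\rho_v|<1$. Using $\rho_v\le1+2\psi(\rho_v)$,

$$\sum_vb_v(1)\rho_v\ge\sum_v\bar b_v\rho_v-\sum_{v\in B^*}\eta_v(1+2\psi(\rho_v))-\sum_v\sup_t|f_v(t)|.$$

By (11), (12) and (18), the expectation of the right side is at least $-CT$.

*The third term.* Fix $s\le t$. Let $y_v=z_v$, except that $y_v=0$ when $v$ is capped or in $B^*$. Then $r_v=U_vy_v$ and $0\le y_v\le\lambda\eta$. By (12) and (16), at each time
$$\mathbb E\sum_v\langle(y_v-\eta_v)^2\rangle\lesssim_*\eta T.$$

Let $\nu$ be the law of our birth process together with conditionally independent signs $\sigma_v$ and $\sigma_v'$, with means $y_v(t)/(2\lambda\eta)$ and $y_v(s)/(2\lambda\eta)$. Let $\pi$ be the law of the reference process together with independent signs of mean $\eta_v/(2\lambda\eta)$. The law $\pi$ does not depend on the transcript. All the means lie in $[0,\frac12]$, so the chain rule gives
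$$\mathbb E\,\mathrm{KL}(\nu\|\pi)\lesssim_*\mathbb E\mathcal K+T/\eta\lesssim_*T/\eta.$$

For fixed birth times and signs, put

$$\Phi=-\sqrt\eta\sum_{v,w}\xi_{vw}\,U_v(t)\sigma_v\,U_w(s)\sigma_w'-2\eta\lambda^2\gamma^2Q.$$

The $\xi_e$ are martingale differences bounded by $\lambda\gamma$, so Hoeffding's lemma gives $\mathbb Ee^\Phi\le1$. By (9),

$$-\mathbb E\langle r(t)^\top\Xi r(s)\rangle\le\frac{(2\lambda\eta)^2}{\sqrt\eta}\Big(\mathbb E\,\mathrm{KL}(\nu\|\pi)+2\eta\lambda^2\gamma^2\mathbb EQ\Big)\lesssim_*\sqrt\eta\,T.$$

By the choice of $c$, this is $O(T)$. All three terms of (15) thus have expectation at least $-CT$, which proves the lemma. ∎
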